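\documentclass{svjour3}
\usepackage{amsmath,amssymb}
\newcommand{\sinc}{\operatorname{sinc}}
\smartqed
\begin{document}

\title{Stable barycentric interpolants of every order at equally spaced nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
At equally spaced nodes, the Lebesgue constant of Floater-Hormann interpolants grows
exponentially with their order, and Camargo and Mascarenhas showed that the same can
happen to Klein's extended interpolants. We show that this defect can be removed by
changing only the weights of the barycentric formula. For $n+1$ nodes with spacing $h$
and $n\ge256$, we give explicit weights for which the interpolant has no real poles,
has Lebesgue constant at most $2+\ln n$, and is backward stable in the standard model
of floating point arithmetic. The same weights yield errors $O(h^k\ln n)$ for functions
in $C^k$, for every fixed $k$, and root-exponential convergence for analytic functions.
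We then determine, up to a constant factor and for all $0\le d\le n$, the least Lebesgue
constant of a barycentric interpolant at these nodes which reproduces the polynomials
of degree $d$. It remains $\frac2\pi\ln n+O(1)$ until $d$ is about $\sqrt{2n\ln\ln n}$.
Finally, for arbitrary nodes we give pole-free interpolants which reproduce any
prescribed degree $d\le n$ and whose Lebesgue function is optimal among all methods
that do so, up to a factor polynomial in the ratio of the length of the interval to the
smallest gap.
\end{abstract}

\section{Introduction}
For nodes $x_0<\dots<x_n$, with $n\ge1$, nonzero real weights $w=(w_0,\dots,w_n)$ and
data $y=(y_0,\dots,y_n)$, the barycentric interpolant is
\begin{equation}\label{bary}
r_w[y](t):=\frac1{D_w(t)}\sum_{j=0}^n\frac{w_jy_j}{t-x_j},
\qquad\text{where}\qquad D_w(t):=\sum_{j=0}^n\frac{w_j}{t-x_j}.
\end{equation}
Its Lebesgue function is $\Lambda_w(t):=\sup_{\|y\|_\infty=1}|r_w[y](t)|$, and its
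Lebesgue constant $\Lambda_w$ is the supremum of this function in $[x_0,x_n]$. We say
that $w$ has \emph{precision} $d$ when $r_w$ reproduces every polynomial of degree at
most $d$.

When the nodes have constant spacing $h$, Berrut's weights $w_j=(-1)^j$ \cite{Berrut}
lead to a Lebesgue constant asymptotic to $\frac2\pi\ln n$ \cite{Cuyt}, but only to
errors of order $h$. Floater and Hormann \cite{FH} found weights with precision $d$ and
errors of order $h^{d+1}$. The price is a Lebesgue constant which grows exponentially
with $d$ \cite{Bos}. Klein \cite{Klein} tried to avoid this price by extrapolating the
data to $2d$ additional nodes, with a procedure governed by two more parameters
$\tilde n$ and $\tilde d$. Theorem 5.1 of the survey \cite{BK} attributes three
properties to these extended interpolants:
\begin{itemize}
\item[(i)] they have no real poles;
\item[(ii)] their error is $O(h^{\min\{d,\tilde d\}+1})$ for smooth functions;
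\item[(iii)] their Lebesgue constant is at most $2+\ln(n+2d)$.
\end{itemize}
Camargo and Mascarenhas \cite{CM} showed that (iii) fails once the dependence of the
extrapolated values on the data is counted. They proved that the true constant is
exponential in $d$ when $d=\tilde n=\tilde d$. They also exhibited an extended
interpolant whose formula is not backward stable.

Later proposals did not recover (iii). Mason \cite{Mason} reports better conditioning
in experiments, but he lowers the precision near the ends of the interval. The
interpolants of Themistoclakis and Van Barel \cite{TVB} have a Lebesgue constant
bounded in $n$, but their bound is of order $d\,2^d$. Therefore, \cite{CM} leaves two
questions. Is there a backward stable interpolant which really has the properties
(i)--(iii)? And how large must the Lebesgue constant be when we ask for precision $d$?

Here we answer the first question, and we answer the second one for the formula
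\eqref{bary}. No extrapolation is needed. For $n+1$ equally spaced nodes and
$n\ge256$, Theorem \ref{thm_orders} gives explicit weights such that $r_w$ has no real
poles, is backward stable, and satisfies
\[
\Lambda_w\le2+\ln n\qquad\text{and}\qquad
\|f-r_w[f]\|_\infty\le C_k\,h^k\ln n\,\|f^{(k)}\|_\infty
\quad\text{for }1\le k\le1+\frac{\sqrt n}8 .
\]
The weights do not depend on $k$, so there is no order to be chosen. For analytic
functions the error decays exponentially in $\sqrt n$. By the theorem of Platte,
Trefethen and Kuijlaars \cite{PTK}, no stable method at these nodes can replace
$\sqrt n$ by a larger power of $n$.

Theorem \ref{thm_least} shows that, for equally spaced nodes and $n-d=2m$, the least
Lebesgue constant of \eqref{bary} with precision $d$ is of order
\[
\ln n+\frac{2^n}{\binom nm\,(d+\sqrt n)\,\ln(2+d^2/n)},
\]
uniformly in $0\le d\le n$ and $n\ge2$. When $n-d$ is odd, the answer is the one for
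$d+1$. For $d$ much smaller than $n$ the exponential factor in this expression is
about $e^{d^2/2n}$, instead of $2^d$. Moreover, the least constant is
$\frac2\pi\ln n+O(1)$, as for polynomial interpolation at Chebyshev points, until $d$
is about $\sqrt{2n\ln\ln n}$.

The choice of weights that minimize the Lebesgue constant was studied numerically by
Berrut and Mittelmann \cite{BM}. G\"uttel and Klein \cite{GK} let the Floater-Hormann
parameter grow with $n$, which increases the Lebesgue constant along with the order.
Wang, Moin and Iaccarino \cite{WMI} obtain superpolynomial convergence with rational
interpolants that are not of the form \eqref{bary}. On the negative side, the
inequality of Coppersmith and Rivlin \cite{CR} implies that every method which
reproduces degree $d$ at equally spaced nodes has condition number at least
$e^{cd^2/n}$ for large $n$, and Kuijlaars \cite{Kui} found the exact exponent for $d$
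proportional to $n$. Least squares fits have exponents of this size, but they do not
interpolate. To our knowledge, it was not known that \eqref{bary} can attain them.

Our weights come from denominators that are sums of squares of discrete orthogonal
polynomials, and Section \ref{sec_squares} introduces them. Section \ref{sec_any} shows
that, for arbitrary nodes, they are nearly optimal among all methods with the same
precision. Section \ref{sec_equi} bounds their Lebesgue constant for equally spaced
nodes, and Section \ref{sec_orders} uses this bound to answer the first question.
Section \ref{sec_least} answers the second one. Throughout, $c$ and $C$ are positive
absolute constants which may change from line to line.

\section{The barycentric form and sums of squares}\label{sec_squares}
In this section we describe a family of weights which joins Berrut's interpolant to
Lagrange's, for arbitrary nodes. Let $\omega(t):=\prod_j(t-x_j)$, let $\ell_j$ be the
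Lagrange polynomials, and consider the probabilities
\[
\mu_j:=\frac1{Z\,|\omega'(x_j)|},\qquad\text{with}\qquad
Z:=\sum_{j=0}^n\frac1{|\omega'(x_j)|}.
\]
Every weight vector can be written as $w_j=(-1)^{n-j}\mu_jq(x_j)$ for a unique
polynomial $q$ of degree at most $n$. As is well known,
\begin{equation}\label{qform}
D_w=\frac q{Z\omega},\qquad r_w[y]=\frac1q\sum_{j=0}^n q(x_j)y_j\ell_j,\qquad
\Lambda_w(t)=\sum_{j=0}^n\frac{|q(x_j)\ell_j(t)|}{|q(t)|}.
\end{equation}
Thus $w$ has precision $d\le n$ if and only if $\deg q\le n-d$, and $\Lambda_w$ is
finite if and only if $q$ has no zeros in $[x_0,x_n]$. Since $r_w$ reproduces
constants, for every index $i$ we have
\begin{equation}\label{dropone}
\Lambda_w(t)\le1+2\sum_{j\ne i}\frac{|q(x_j)\ell_j(t)|}{|q(t)|}.
\end{equation}

Let $p_0=1,p_1,\dots,p_n$ be the orthonormal polynomials for the masses $\mu_j$ at the
nodes, with positive leading coefficients. The next lemma is a known symmetry of these
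masses (see \cite{dBS}), and we prove it at the end of this section.

\begin{lemma}\label{lem_mirror}
For $0\le j,k\le n$ we have $p_{n-k}(x_j)=(-1)^{n-j}p_k(x_j)$.
\end{lemma}

A \emph{filter} is an even function $\alpha:\mathbb Z\to[0,1]$ which is nondecreasing
on the nonnegative integers and has $\alpha(n)>0$. With $\theta_k:=2$ for $k<n/2$ and
$\theta_{n/2}:=1$, we define
\begin{equation}\label{qalpha}
q_\alpha:=\sum_{0\le k\le n/2}\theta_k\,\alpha(n-2k)\,p_k^2 .
\end{equation}
This polynomial is positive on the real line, so its interpolant has no real poles. By
Lemma \ref{lem_mirror}, its weights are
\begin{equation}\label{walpha}
w_j=(-1)^{n-j}\sum_{k=0}^n\alpha(n-2k)\,\mu_j\,p_k(x_j)^2 .
\end{equation}
The matrix with entries $\sqrt{\mu_j}\,p_k(x_j)$ is orthogonal. Therefore
$|w_j|\le1$, and the filter $\alpha\equiv1$ gives Berrut's interpolant, whose
denominator polynomial we call $q_1$.

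If $\alpha(s)=0$ for $|s|<d$ then the weights have precision $d$. When $\alpha$ is the
indicator of $|s|\ge d$, with $1\le d\le n$, we call them the \emph{Christoffel
weights} of precision $d$, because $q_\alpha$ is then twice the reciprocal of a
Christoffel function. For $d=n$ they give the interpolating polynomial.

\subsection{Proof of Lemma \ref{lem_mirror}}
If $\deg P\le n$ then $Z\sum_j(-1)^{n-j}\mu_jP(x_j)$ is the coefficient of $t^n$ in
$P$. Hence the matrix with entries $\sum_j(-1)^{n-j}\mu_jp_k(x_j)p_{n-i}(x_j)$ vanishes
for $k<i$ and has a positive diagonal. It is orthogonal, because it relates two
orthonormal bases. Therefore it is the identity. \qed

\section{The Lebesgue function for arbitrary nodes}\label{sec_any}
This section compares the Christoffel weights with all other methods of the same
precision. Let
\[
B_d(t):=\max\{|P(t)|:\ \deg P\le d\ \text{ and }\ |P(x_j)|\le1\ \text{ for }0\le j\le n\}.
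\]
Any method which reproduces degree $d$, linear or not, amplifies some perturbation of
the zero data by the factor $B_d(t)$. This applies in particular to extended
interpolants of precision $d$, however their extra values are chosen.

\begin{theorem}\label{thm_any}
Let $L:=x_n-x_0$, let $\delta$ be the smallest gap between nodes, and let
$\sigma:=L/\delta$. If $1\le d\le n$ and $n-d$ is even, then the Christoffel weights of
precision $d$ satisfy
\[
B_d(t)\le\Lambda_w(t)\le7\sigma^2(1+\ln n)\,B_d(t)\qquad\text{for }t\in[x_0,x_n].
\]
If $n-d$ is odd, the same holds with $21\sigma^3$ in place of $7\sigma^2$.
\end{theorem}

Thus, whenever $\sigma$ grows at most polynomially with $n$, the barycentric formula
loses only a polynomial factor, uniformly in $d$.

Some dependence on $\sigma$ is unavoidable. Take the nodes
$0,\eta,1,1+\eta,2,2+\eta,3$ and $d=2$, so that $B_2$ stays bounded as $\eta\to0$.
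Suppose that some weights of precision $2$ also had bounded Lebesgue constants along a
sequence $\eta\to0$, and normalize $q$ to be positive with maximum $1$ in $[0,3]$.
Since $|\ell_j(1/2)|\ge c/\eta$ for the paired nodes, \eqref{qform} forces $q$ to be
$O(\eta)$ at $0$, $1$ and $2$. A limit of these $q$ would be a nonzero polynomial of
degree at most four with a zero at $0$ and double zeros at $1$ and $2$, which is
impossible.

\subsection{Proof of Theorem \ref{thm_any}}
The lower bound was explained above, and we may assume that $t$ is not a node. By
linear programming duality, $B_d(t)$ is the minimum of $\sum_i|\lambda_i|$ over the
formulae $P(t)=\sum_i\lambda_iP(x_i)$ which are exact for degree $d$. A basic optimal
solution is supported on a set $I$ of $d+1$ indices, and so it is the Lagrange formula
for $I$. Writing $\omega_I(x):=\prod_{i\in I}(x-x_i)$, we obtain
\begin{equation}\label{lp}
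B_d(t)=\sum_{i\in I}\frac{|\omega_I(t)|}{|\omega_I'(x_i)|\,|t-x_i|}
\ge\frac{|\omega_I(t)|}L\,A,\qquad\text{for}\qquad
A:=\sum_{i\in I}\frac1{|\omega_I'(x_i)|}.
\end{equation}

Let $n-d=2m$. List the $2m$ remaining nodes in increasing order and assign them
alternately as zeros of monic polynomials $Q$ and $\tilde Q$ of degree $m$, named so
that $|Q(t)|\ge|\tilde Q(t)|$. Then $\omega=\omega_IQ\tilde Q$ and
\[
\frac{Q(x)}{\tilde Q(x)}=1+\sum_{\tilde Q(z)=0}\frac{a_z}{x-z}.
\]
The $a_z$ have the same sign, because the zeros interlace. Their sum is the difference
between the sums of the zeros of $\tilde Q$ and of $Q$, and hence
$\sum_z|a_z|\le L$.

The number $Z\sum_j\mu_jQ(x_j)^2$ is the sum of the moduli of the residues of
$Q^2/\omega=Q/(\tilde Q\omega_I)$. The residue at $x_i$, for $i\in I$, has modulus at
most $(1+\sigma)/|\omega_I'(x_i)|$. The residue at a zero $z$ of $\tilde Q$ has modulus
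$|a_z/\omega_I(z)|\le|a_z|A/\delta$, by the partial fraction expansion of
$1/\omega_I$. It follows that $Z\sum_j\mu_jQ(x_j)^2\le(1+2\sigma)A$.

The Cauchy-Schwarz inequality, the bound $Q(t)^2\ge|\omega(t)/\omega_I(t)|$ and
\eqref{lp} now yield
\[
\frac{q_\alpha(t)}2=\sum_{k=0}^mp_k(t)^2\ge\frac{Q(t)^2}{\sum_j\mu_jQ(x_j)^2}
\ge\frac{Z\,|\omega(t)|}{(1+2\sigma)\,L\,B_d(t)}.
\]
In other words, $1/|D_w(t)|\le(1+2\sigma)LB_d(t)/2$. Apply \eqref{dropone} with $x_i$
the node closest to $t$. The $k$th closest among the other nodes is at distance at
least $k\delta/2$ from $t$, and $|w_j|\le1$. Therefore
\[
\Lambda_w(t)\le1+2\sigma(1+2\sigma)(1+\ln n)B_d(t)\le7\sigma^2(1+\ln n)B_d(t).
\]

When $n-d$ is odd, the Christoffel weights for $d$ and $d+1$ coincide. Adding one node
to $I$ multiplies each $|\lambda_i|$ by at most $\sigma$, and the coefficients still sum
to one. Hence $B_{d+1}(t)\le1+2\sigma B_d(t)\le3\sigma B_d(t)$, and the result follows
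from the even case. \qed

\section{The Lebesgue constant for equally spaced nodes}\label{sec_equi}
From now on the nodes are equally spaced. In this section we show that the Lebesgue
constant of the weights \eqref{walpha} is then controlled by the first weight alone.

\begin{theorem}\label{thm_equi}
For nodes with spacing $h$ and any filter $\alpha$, the weights \eqref{walpha} satisfy
\[
|w_0|=2^{-n}\sum_{k=0}^n\alpha(n-2k)\binom nk,\qquad
\Lambda_w\le\frac{3\,(2+\ln n)}{4\,|w_0|},
\]
and $|D_w(t)|\ge8|w_0|/(3h)$ for every $t\in[x_0,x_n]$ which is not a node.
\end{theorem}

For the Christoffel weights of precision $d$, $|w_0|$ is the probability that a sum of
$n$ independent random signs has modulus at least $d$. For instance, when $n=200$ and
$d=40$ this probability is about $0.0057$, and $\Lambda_w<1000$. By Theorem 1 of
\cite{CM}, the extended interpolant with $n=200$ and $d=\tilde n=\tilde d=40$, which
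also reproduces degree $40$, has a Lebesgue constant above $10^8$.

The weights are invariant under increasing affine changes of variable, and so we take
$x_j=j$. Then $\mu_j=2^{-n}\binom nj$ and $p_k^2=\binom nkP_k^2$, where
$P_k(t)=P_k(t;n)$ is the Krawtchouk polynomial defined by
\begin{equation}\label{gen}
\binom nkP_k(t;n):=\text{the coefficient of $z^k$ in }(1+z)^{n-t}(1-z)^t .
\end{equation}
We use the following standard facts (see \cite[Section 2.82]{Szego}). We have
$P_k(j)=P_j(k)$ for integers $0\le j,k\le n$, $P_k(n-t)=(-1)^kP_k(t)$, and
\begin{gather}
P_k(0)=1,\qquad P_k(1)=1-\frac{2k}n,\qquad P_k(2)=\frac{(n-2k)^2-n}{n(n-1)},\label{values}\\
(n-k)P_{k+1}(t)+kP_{k-1}(t)=(n-2t)P_k(t)\qquad\text{for }k<n,\label{rec}\\
(n-t)P_k(t+1)+tP_k(t-1)=(n-2k)P_k(t).\label{diff}
\end{gather}
We also write $V_k:=\sum_{i\le k}\binom ni$. The identity
$\sum_{i\le k}(n-2i)\binom ni=n\binom{n-1}k$ implies that
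\begin{equation}\label{tail}
(n-2k)V_k\le n\binom{n-1}k .
\end{equation}
The proof of Theorem \ref{thm_equi} rests on the following inequality, which holds
between the nodes as well as at them.

\begin{lemma}\label{lem_means}
For real $t\in[0,n]$, the means $V_k^{-1}\sum_{i\le k}\binom niP_i(t)^2$ are
nonincreasing in $k$ for $0\le k\le n/2$.
\end{lemma}

\subsection{Proof of Lemma \ref{lem_means}}
We must show that, for $1\le k\le n/2$,
\begin{equation}\label{Delta}
\Delta:=\sum_{i<k}\binom ni\bigl(P_i^2-P_k^2\bigr)
=\sum_{i<k}V_i\bigl(P_i^2-P_{i+1}^2\bigr)\ge0 .
\end{equation}
We use induction on $n$. There is nothing to prove for $n\le1$.

Suppose first that $0\le t\le1$. By \eqref{rec}, the ratios $\rho_i:=P_i/P_{i-1}$
satisfy $\rho_1=1-2t/n$ and $(n-i)\rho_{i+1}=n-2t-i/\rho_i$. Induction on $i\le n/2$
and \eqref{values} show that $\rho_i$ decreases on $[0,1]$ from $1$ to
$(n-2i)/(n-2i+2)$. Hence $P_0\ge P_1\ge\dots\ge P_k\ge0$ and \eqref{Delta} holds. The
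case $n-1\le t\le n$ follows by symmetry.

Now let $1\le t\le n-1$, $\tilde P_i:=P_i(t-1;n-2)$ and
$\kappa:=4t(n-t)/(n(n-1))$. For $0\le i\le n-2$ we have
\[
P_i-P_{i+2}=\kappa\tilde P_i .
\]
Indeed, it suffices to check this for $t=0,\dots,n$, and there it follows from
$P_i(j)=P_j(i)$, \eqref{gen} and
\[
(1+z)^{n-i}(1-z)^i-(1+z)^{n-i-2}(1-z)^{i+2}=4z(1+z)^{n-2-i}(1-z)^i .
\]
Combining it with \eqref{rec} and writing $x=n-2t$, we get
\[
nP_i-xP_{i+1}=(n-1-i)\kappa\tilde P_i\qquad\text{and}\qquad
xP_i-nP_{i+1}=i\kappa\tilde P_{i-1},
\]
with $\tilde P_{-1}:=0$. Subtracting the squares of these equations leads to
\[
P_i^2-P_{i+1}^2=\frac\kappa{n(n-1)}\Bigl((n-1-i)^2\tilde P_i^2-i^2\tilde P_{i-1}^2\Bigr).
\]
We insert this in \eqref{Delta} and discard the term in $\tilde P_{k-1}^2$, which is
nonnegative:
\begin{equation}\label{Delta2}
\Delta\ge\frac\kappa{n(n-1)}\sum_{l=1}^{k-1}g_l\tilde P_{l-1}^2,
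\qquad\text{with}\qquad g_l:=n(n-2l)V_{l-1}-l^2\binom nl .
\end{equation}
This settles the case $k=1$. For $k\ge2$ we need two properties of the $g_l$.

First, $g_l/\binom{n-2}{l-1}$ decreases with $l$. To see this, use the formula
$V_{l-1}=l\binom nl\int_0^1(1+v)^{l-1}(1-v)^{n-l}dv$ for the binomial tail, and the
identity
\[
1=\int_0^1(n-2l+nv)(1+v)^{l-1}(1-v)^{n-l-1}dv,
\]
whose integrand is the derivative of $-(1+v)^l(1-v)^{n-l}$. They give
\[
\frac{g_l}{\binom{n-2}{l-1}}=n(n-1)\left(1-2n\int_0^1v(1+v)^{l-1}(1-v)^{n-l-1}dv\right),
\]
and the last integrand increases with $l$.

Second, $g_1+\dots+g_{k-1}\ge0$. In fact, induction on $K$ shows that
\[
\sum_{l=1}^Kg_l=\frac{n\nu}4\left((n-1)\binom{n-1}K-\nu V_K\right),
\qquad\text{where }\nu=n-1-2K .
\]
For $K=k-1$ we have $0\le\nu\le n-1$, and \eqref{tail} gives
$\nu V_K\le\frac{\nu}{\nu+1}n\binom{n-1}K\le(n-1)\binom{n-1}K$.

Let $M$ be the mean of $\tilde P_0^2,\dots,\tilde P_{k-2}^2$ with the weights
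$\binom{n-2}i$. By the lemma for $n-2$, at the point $t-1\in[0,n-2]$, the partial sums
of $\binom{n-2}{l-1}(\tilde P_{l-1}^2-M)$ are nonnegative for $l\le k-1$, and the last
one is zero. Summation by parts and the first property yield
$\sum_lg_l\tilde P_{l-1}^2\ge M\sum_lg_l$. The second property and \eqref{Delta2}
complete the proof. \qed

\subsection{Proof of Theorem \ref{thm_equi}}
The formula for $|w_0|$ follows from \eqref{walpha} and $P_k(0)=1$. Fix $t\in[0,n]$. By
Lemma \ref{lem_means}, each $P_k^2$ with $1\le k\le n/2$ is at most the mean of its
predecessors. Therefore the means are still nonincreasing when we use the weights
$\theta_k\binom nk$. These weights sum to $2^n$, and the last mean is $2^{-n}q_1(t)$.
Thus the partial sums of $\theta_k\binom nk(P_k(t)^2-2^{-n}q_1(t))$ are nonnegative and
the last one is zero. Since $\alpha(n-2k)$ is nonincreasing for $k\le n/2$, summation by
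parts gives
\[
q_\alpha(t)\ge|w_0|\,q_1(t).
\]
By \eqref{qform}, $|D_w|\ge|w_0||D_1|$, where $D_1$ is Berrut's denominator. Since
$|w_j|\le1$, it remains to prove the theorem for Berrut's weights. That case is known
(see \cite{HKD}), and we recall the argument.

Let $t=i+\tau$, with $i$ an integer and $0<\tau<1$, and let
$\xi:=\tau(1-\tau)\le1/4$. The terms of $D_1(t)$ on each side of $t$ alternate and
decrease, and so
\[
\xi|D_1(t)|\ge\xi\left(\frac1\tau-\frac1{1+\tau}+\frac1{1-\tau}-\frac1{2-\tau}\right)
=1-\frac{3\xi}{2+\xi}\ge\frac23 .
\]
In particular, $|D_1(t)|\ge8/3$. For $n\ge2$, the convexity of $1/x$ gives
\[
\sum_{j\ne i,i+1}\frac1{|t-j|}\le\ln\frac{(t+1/2)(n-t+1/2)}{(\tau+1/2)(3/2-\tau)}
\le\ln\frac{(n+1)^2}3\le2\ln n,
\]
and for $n=1$ this sum is empty. Hence Berrut's Lebesgue function is at most
$\frac32(1+2\xi\ln n)\le\frac34(2+\ln n)$. \qed

\section{The order of approximation and backward stability}\label{sec_orders}
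In this section we answer the first question in the introduction. Precision $d$ implies
that
\begin{equation}\label{best}
\|f-r_w[f]\|_\infty\le(1+\Lambda_w)\min_{\deg P\le d}\|f-P\|_\infty ,
\end{equation}
where $r_w[f]$ interpolates the values $f(x_j)$. With $d$ of order $\sqrt n$ this is
adequate for analytic functions, but for $f\in C^k$ it only gives errors of order
$h^{k/2}$, up to the logarithm. We recover the order $h^k$ by using a smooth filter.

Fix an even function $\chi\in C^\infty(\mathbb R)$ which is nonincreasing on
$[0,\infty)$, equal to $1$ on $[-1,1]$ and equal to $0$ outside $(-2,2)$. We take
$R:=\sqrt n/8$ and $\alpha(s):=1-\chi(s/R)$, that is,
\begin{equation}\label{wsmooth}
w_j=(-1)^{n-j}\left(1-2^{-n}\binom nj\sum_{k=0}^n
\chi\Bigl(\frac{n-2k}R\Bigr)\binom nkP_k(j)^2\right).
\end{equation}

\begin{theorem}\label{thm_orders}
Consider $n+1$ equally spaced nodes $a=x_0<\dots<x_n=b$, with $n\ge256$ and
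$h=(b-a)/n$, and the weights \eqref{wsmooth}.
\begin{itemize}
\item[(i)] The interpolant $r_w$ has no real poles and has precision
$\lfloor R\rfloor+1$.
\item[(ii)] For every integer $1\le k\le R+1$ and every $f\in C^k[a,b]$,
\[
\|f-r_w[f]\|_\infty\le C_k\,h^k\ln n\,\|f^{(k)}\|_\infty,
\]
where $C_k$ depends only on $k$ and $\chi$.
\item[(iii)] $\Lambda_w\le2+\ln n$.
\item[(iv)] If $f$ is analytic and bounded by $M$ inside the Bernstein ellipse of
$[a,b]$ with parameter $\rho>1$, then
\[
\|f-r_w[f]\|_\infty\le\frac{2M}{\rho-1}\,(3+\ln n)\,\rho^{-\sqrt n/8}.
\]
\item[(v)] Let \eqref{bary} be evaluated in the standard model of floating point
arithmetic, with unit roundoff $\epsilon$ such that $(n+5)(2+\ln n)\epsilon\le1/4$.
Assume that the nodes, the data and the point $t\in[a,b]\setminus\{x_0,\dots,x_n\}$ are
floating point numbers, and that the weights are stored with relative errors at most
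$\epsilon$. Then the computed value equals $r_w[\hat y](t)$, where
\[
\hat y_j=y_j(1+\phi_j)\qquad\text{and}\qquad|\phi_j|\le2(n+5)(3+\ln n)\epsilon .
\]
\end{itemize}
\end{theorem}

For $f\in C^{d+2}$, item (ii) with $k=d+2$ shows that the error is $o(h^{d+1})$ as
$n\to\infty$. Thus one sequence of interpolants has the three properties listed in the
introduction for all $d$ at once. Item (v) is backward stability in the sense of Higham
\cite{Higham}, which is the notion used in \cite{CM}. The instability found there comes
from cardinal functions that vanish between the nodes, and by \eqref{qform} ours do
not.

The weights depend only on $n$. The sum in \eqref{wsmooth} has $O(\sqrt n)$ nonzero
terms, so \eqref{diff} produces all the weights in $O(n^{3/2})$ arithmetic operations.
After that, the cost of an evaluation is the same as for Floater-Hormann interpolants.

\subsection{Proof of Theorem \ref{thm_orders}}
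Item (i) follows from Section \ref{sec_squares}. Fewer than $2R+1$ values of $k$
satisfy $|n-2k|<2R$, and $2^{-n}\binom nk\le\sqrt{2/(\pi n)}$. Therefore
\[
1-|w_0|\le(2R+1)\sqrt{\frac2{\pi n}}\le\frac5{16}\sqrt{\frac2\pi}<\frac14 .
\]
Theorem \ref{thm_equi} yields (iii), and also
\begin{equation}\label{Dlow}
|D_w(t)|\ge2/h\qquad\text{for }t\in[a,b]\setminus\{x_0,\dots,x_n\}.
\end{equation}
Item (iv) follows from \eqref{best}, (iii) and Bernstein's bound
$2M\rho^{-d}/(\rho-1)$ for the error of best approximation of degree $d$
\cite[Theorem 8.2]{ATAP}.

For (v) we follow \cite{MC}. Each term in the numerator or in the denominator of
\eqref{bary} is affected by at most $n+5$ roundings, if we charge the final division to
the numerator. Hence it is multiplied by a factor within
$\gamma:=\frac43(n+5)\epsilon$ of one. The computed denominator is then
$D_w(t)(1+\zeta)$, with $|\zeta|\le\gamma\Lambda_w\le1/3$. Absorbing all these factors
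in the data, we get $|\phi_j|\le\frac32\gamma(1+\Lambda_w)$, which proves (v).

To prove (ii) we show that the weights are $k$th differences of a bounded sequence.
Let $\Psi_{lj}:=(\mu_j\binom nl)^{1/2}P_l(j)$, and let $U_n$ be the Chebyshev polynomial
of the second kind. We start from the character formula
\begin{equation}\label{char}
\sum_{l,j=0}^n\Psi_{lj}^2\,e^{\mathrm i(n-2l)\varphi}e^{\mathrm i(n-2j)\eta}
=U_n(\cos\varphi\cos\eta).
\end{equation}
To verify it, let $2\times2$ matrices act by substitution on the homogeneous
polynomials of degree $n$ in $X,Y$, with the basis $\binom nj^{1/2}X^{n-j}Y^j$. By
\eqref{gen}, the symmetric matrix $\Psi$ represents
$H=2^{-1/2}\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)$. So the left
side of \eqref{char} is the trace of the action of
$\operatorname{diag}(e^{\mathrm i\varphi},e^{-\mathrm i\varphi})\,H
\operatorname{diag}(e^{\mathrm i\eta},e^{-\mathrm i\eta})\,H$. This product has
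determinant $1$ and trace $2\cos\varphi\cos\eta$. A matrix with eigenvalues
$e^{\pm\mathrm i\vartheta}$ acts with trace $U_n(\cos\vartheta)$, and \eqref{char}
follows.

Write $\chi(s)=\int\hat\chi(v)e^{\mathrm isv}dv$, with $\hat\chi$ rapidly decreasing,
and let $x=\cos\eta$. Equations \eqref{wsmooth} and \eqref{char} give
\begin{equation}\label{symbol}
\Omega(\eta):=\sum_{j=0}^n|w_j|e^{\mathrm i(n-2j)\eta}
=U_n(x)-\int\hat\chi(v)\,U_n\bigl(x\cos(v/R)\bigr)\,dv .
\end{equation}
Since $|U_n(s)|\le(1-s^2)^{-1/2}$, we have
$|\Omega(\eta)\sin\eta|\le1+\|\hat\chi\|_1$.

When $|x|\le1/2$, expand $U_n$ about $x$. This writes $U_n(x\cos\varphi)$ as a
trigonometric polynomial in $\varphi$ of degree at most $k-1\le R$, plus a remainder of
modulus at most
\[
\frac1{k!}\max_{|s|\le1/2}|U_n^{(k)}(s)|\;|x|^k\Bigl(\frac{\varphi^2}2\Bigr)^k
\le C_k\,n^k|x|^k\varphi^{2k}.
\]
The bound on $U_n^{(k)}$ comes from differentiating
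$U_n(\cos\vartheta)=\sin((n+1)\vartheta)/\sin\vartheta$. The functional
$g\mapsto g(0)-\int\hat\chi(v)g(v/R)\,dv$ annihilates the trigonometric polynomial,
because $\chi=1$ on $[-1,1]$. Hence \eqref{symbol} gives
$|\Omega(\eta)|\le C_k(n/R^2)^k|x|^k$. Since $n/R^2=64$, the two estimates combine into
\begin{equation}\label{flat}
|\Omega(\eta)\sin\eta|\le C_k|\cos\eta|^k\qquad\text{for all real }\eta .
\end{equation}

Let $W(z):=\sum_j|w_j|z^j$. For $z=e^{-2\mathrm i\eta}$ and $\xi=(1+z)/2$ we have
$|W(z)|=|\Omega(\eta)|$, $|\xi|=|\cos\eta|$ and $|1-\xi^k|\le k|\sin\eta|$. By
\eqref{flat}, $\tilde W:=W/\xi^k$ is a polynomial $\sum_{i=0}^{n-k}v_iz^i$, and
\[
|\tilde W-W|=|W|\,|1-\xi^k|\,|\xi|^{-k}\le C_k\qquad\text{on the unit circle.}
\]
The coefficients of $W$ are at most one, and it follows that $|v_i|\le C_k$.

Finally, let $t\in[a,b]$ not be a node. The error is
$f(t)-r_w[f](t)=\sum_jw_jf[t,x_j]/D_w(t)$, in terms of divided differences. The
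factorization $W=\xi^k\tilde W$ leads to
\[
\sum_{j=0}^n(-1)^j|w_j|\,f[t,x_j]
=\frac{k!\,h^k}{2^k}\sum_{i=0}^{n-k}(-1)^{i+k}v_i\,f[t,x_i,\dots,x_{i+k}].
\]
Each divided difference on the right is the difference of two divided differences of
order $k$, divided by the diameter of its $k+2$ points. So its modulus is at most
$2\|f^{(k)}\|_\infty/(k!\max\{h,|t-x_i|\})$. Summing over $i$, we bound the right side
by $C_kh^{k-1}\ln n\,\|f^{(k)}\|_\infty$, and \eqref{Dlow} yields (ii). \qed

\section{The least Lebesgue constant for a given precision}\label{sec_least}
This section answers the second question. We take $x_j=j$ and define
$\Lambda^*_{n,d}$ as the infimum of $\Lambda_w$ over all weights of precision $d$.

By \eqref{qform}, we may restrict ourselves to polynomials $q$ which are positive on
$[0,n]$. For them, $\Lambda_w\le\Lambda$ means that
$\sum_j|\ell_j(t)|q(j)\le\Lambda q(t)$ on $[0,n]$. This condition is preserved when we
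replace $q(t)$ by $q(t)+q(n-t)$, which has even degree. Therefore
$\Lambda^*_{n,d}=\Lambda^*_{n,d+1}$ when $n-d$ is odd, and it suffices to consider
$n-d=2m$. In this case we define
\[
G_{n,d}:=\frac{2^n}{\binom nm\,(d+\sqrt n)\,\ln(2+d^2/n)} .
\]

\begin{theorem}\label{thm_least}
There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $0\le d\le n$ with
$n-d$ even,
\[
\max\Bigl\{\frac2\pi\ln n-C,\ c\,G_{n,d}\Bigr\}\le\Lambda^*_{n,d}
\le\max\Bigl\{\frac2\pi\ln n+C,\ C\,G_{n,d}\Bigr\}.
\]
The upper bound holds for interpolants without real poles.
\end{theorem}

Before the proof, we look at what the theorem says. By Stirling's formula,
\begin{equation}\label{stirling}
G_{n,d}\asymp\frac{\sqrt{m+1}\;e^{n\Phi(d/n)}}{(d+\sqrt n)\ln(2+d^2/n)},
\qquad\Phi(x):=\frac{(1+x)\ln(1+x)+(1-x)\ln(1-x)}2,
\end{equation}
and $\Phi(x)=x^2/2+O(x^4)$. For $d=n$ we recover the classical order $2^n/(n\ln n)$ of
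polynomial interpolation. For $d\sim xn$, with $0<x<1$, the exponent $\Phi(x)$ is the
one found in \cite{Kui} for $\max_tB_d(t)$, and so no method has a smaller one. For
$d\sim\lambda\sqrt{n\ln\ln n}$, with $\lambda>0$ fixed, there is a transition:
\[
\Lambda^*_{n,d}=\frac2\pi\ln n+O(1)\quad\text{if }\lambda<\sqrt2,\qquad
\Lambda^*_{n,d}=(\ln n)^{\lambda^2/2+o(1)}\quad\text{if }\lambda>\sqrt2 .
\]

The weights in the upper bound are explicit. When $d^2/n$ exceeds a large constant,
they are, up to a common factor,
\begin{equation}\label{wopt}
w_j=(-1)^j\left(\binom{n-1}jP_m(j;n-1)^2+\binom{n-1}{j-1}P_m(j-1;n-1)^2\right).
\end{equation}
For smaller $d$ we use the weights which correspond to a larger precision.

\subsection{Notation and a reduction}
Let $\sinc x:=\sin(\pi x)/(\pi x)$, $\beta(t):=\sqrt{t(n-t)}$ and
\[
\mu(t;n):=\frac{2^{-n}\,n!}{\Gamma(t+1)\Gamma(n-t+1)},
\]
which is log-concave on $(-1,n+1)$ and equals $\mu_j$ at $t=j$. The reflection formula
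gives $\ell_j(t)=\mu_j\sinc(t-j)/\mu(t;n)$. Thus, for $q>0$ on $[0,n]$ and
$u(t):=\mu(t;n)q(t)$,
\begin{equation}\label{sincform}
u(t)=\sum_{j=0}^nu(j)\sinc(t-j),\qquad
\Lambda_w(t)=\frac1{u(t)}\sum_{j=0}^nu(j)\,|\sinc(t-j)| .
\end{equation}
The sum of $\sinc s$ over any class $\tau+\mathbb Z$ is one, and its tails alternate
and decrease. Hence
\begin{equation}\label{sincsum}
\Bigl|\sum_{s\in(\tau+\mathbb Z)\cap[0,n]}\sinc(s-j)-1\Bigr|\le\frac1{j+1}+\frac1{n-j+1}.
\end{equation}
We also use the following consequence of \eqref{values}. If $n-2k>\sqrt n$ then
$P_0(2),\dots,P_k(2)$ are positive, and by Sturm's property the zeros of $P_k$ exceed
$2$. In particular,
\begin{equation}\label{logconc}
P_k(\cdot\,;n)\text{ is positive and log-concave on }(-\infty,2]
\quad\text{if }n-2k>\sqrt n .
\end{equation}

Let $J:=(d-1)^2/n$, and let $J_0$ be a large absolute constant. If $J<J_0$ then
$G_{n,d}$ is bounded by \eqref{stirling}, and the bound $\Lambda^*_{n,d}\ge cG_{n,d}$ is
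trivial. In this case the upper bound follows from the one for the least $d'>d$ with
$n-d'$ even and $(d'-1)^2\ge J_0n$, because $G_{n,d'}$ is bounded too. If $d'>n$ then
$n$ is bounded and we use the interpolating polynomial. Therefore we may assume that
$J\ge J_0$, except in the proof of the logarithmic lower bound, which does not involve
$d$.

\subsection{Proof of the lower bounds in Theorem \ref{thm_least}}
We begin with the logarithm. Let $s$ run over $\frac12,\frac32,\dots,n-\frac12$.
Multiply the inequality $\Lambda_wu(s)\ge\sum_ju(j)/(\pi|s-j|)$ by $\beta(s)^2$ and sum
over $s$. By \eqref{sincform},
\begin{equation}\label{test}
\Lambda_w\sum_ju(j)S_j\ge\sum_ju(j)A_j,
\end{equation}
where
\[
S_j:=\sum_s\beta(s)^2\sinc(s-j)\qquad\text{and}\qquad
A_j:=\frac1\pi\sum_s\frac{\beta(s)^2}{|s-j|}.
\]
Write $\beta(s)^2=\beta(j)^2+(s-j)(n-s-j)$. The first part is handled by
\eqref{sincsum}, and the second leads to an alternating sum of a linear function. We
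obtain $S_j\le\beta(j)^2+2n$.

We have $A_j\ge n^2/(6\pi)$, because $\sum_s\beta(s)^2\ge n^3/6$. For $1\le j\le n/2$
we pair the points $s=j\pm v$ with $v<j$, and we use $\beta(s)^2/(s-j)\ge n-s$ for
$s>2j$. This gives
\[
\pi A_j\ge2\beta(j)^2\ln j-j^2+\frac{(n-2j)^2}2\ge\beta(j)^2(2\ln n-C).
\]
The last step holds because $2\ln(1/x)\le(1-2x)^2/(2x(1-x))+C$ for $x=j/n\le1/2$. By
symmetry, $A_j\ge\lambda\beta(j)^2$ for all $j$, with $\lambda:=\frac2\pi\ln n-C$, which
we may assume to be positive. Hence $S_j\le(1/\lambda+12\pi/n)A_j$, and \eqref{test}
yields
\[
\Lambda_w\ge\lambda-12\pi\lambda^2/n\ge\frac2\pi\ln n-C .
\]

We now prove that $\Lambda_w\ge cG_{n,d}$. Let $q$ be positive on $[0,n]$, with even
degree at most $2m$, and let $t:=1/\ln(d^2/n)\le1/2$. By the Markov-Luk\'acs theorem
\cite[Theorem 1.21.1]{Szego} for the interval $[1,n]$,
\[
q(x)=Q(x)^2+(x-1)(n-x)\tilde Q(x)^2,\qquad\text{with }\deg Q\le m .
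\]
Thus $q(t)\le Q(t)^2$, and $q(j)\ge Q(j)^2$ for $1\le j\le n$.

Consider the masses $\mu'_j:=\mu(j+1;n+1)$ at $j=-1,\dots,n$, and the corresponding
norm $\|Q\|$. By the Cauchy-Schwarz inequality,
\[
Q(x)^2\le K(x)\|Q\|^2,\qquad\text{for}\qquad
K(x):=\sum_{k=0}^m\binom{n+1}kP_k(x+1;n+1)^2 .
\]
Let $Y_k:=(n+1-2k)/\sqrt{n+1}$. For $k\le m$ we have $Y_k^2\ge J$, and the second and
fourth moments of $Y_k$ under the binomial law are at most $1$ and $3$. Therefore
\[
\mu'_{-1}K(-1)+\mu'_0K(0)=2^{-n-1}\sum_{k\le m}\binom{n+1}k(1+Y_k^2)\le\frac4J\le\frac12 .
\]
So the points $1,\dots,n$ carry at least half of $\|Q\|^2$. Since
$\mu_j/(j+1)=2\mu'_j/(n+1)$, it follows that
\begin{equation}\label{mass}
\sum_{j=1}^n\frac{u(j)}{j+1}\ge\frac{\|Q\|^2}{n+1}\ge\frac{q(t)}{(n+1)K(t)} .
\end{equation}

By \eqref{values} and \eqref{logconc}, $0<P_k(1+t;n+1)\le(1-2k/(n+1))^{1+t}$ for
$k\le m$. For $k=m-i$ we have $\binom{n+1}k\le2\binom nme^{-id/n}$ and, since
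$d^2\ge n$, $n+1-2k\le2d(1+id/n)$. Summing over $i$, we get
\[
K(t)\le C\binom nm\Bigl(\frac dn\Bigr)^{1+2t}.
\]
Moreover, $\mu(t;n)\le C2^{-n}n^t$ and $|\sinc(t-j)|\ge2t/(\pi(j+1))$. Equations
\eqref{sincform} and \eqref{mass} then give
\[
\Lambda_w(t)\ge\frac{2t}{\pi(n+1)\,\mu(t;n)K(t)}
\ge\frac{c\,t\,2^n}{\binom nm\,d\,(d^2/n)^t}\ge c\,G_{n,d}.
\]
This proves both lower bounds. \qed

\subsection{Proof of the upper bound in Theorem \ref{thm_least}}
Let $N:=n-1$, $\nu:=d-1=N-2m$ and $P:=P_m(\cdot\,;N)$. Note that $\nu^2=nJ$ and that
\eqref{logconc} applies to $P$. The weights \eqref{wopt} correspond to
\[
q(t):=\frac2n\binom Nm\bigl((n-t)P(t)^2+tP(t-1)^2\bigr).
\]
The terms of degree $2m+1$ cancel, so the precision is $d$. Also $q(n-t)=q(t)$, and it
suffices to consider $t\le n/2$.

\paragraph{Absence of poles.}
If $P(t)=P(t-1)=0$ then \eqref{diff} would propagate these zeros to the left,
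contradicting \eqref{logconc}. Hence $q>0$ on $[0,n/2]$. For $t<0$, \eqref{diff} and
\eqref{logconc} give
\[
tP(t-1)^2=\nu P(t)P(t-1)-(N-t)P(t+1)P(t-1)\ge-(N-t)P(t)^2,
\]
and $q(t)>0$ in this case too.

\paragraph{A recurrence and its energy.}
Let $\psi(t):=(\binom Nm\mu(t;N))^{1/2}P(t)$ for $-1\le t\le n$. Then
$u(t)=\psi(t)^2+\psi(t-1)^2$ and $\sum_ju(j)=2$. Equation \eqref{diff} becomes
\begin{equation}\label{psirec}
\beta(t+1)\psi(t+1)+\beta(t)\psi(t-1)=\nu\psi(t)\qquad\text{for }0\le t\le N .
\end{equation}
As in the method of Tur\'an determinants (see \cite{DF}), we consider the energy
\[
F(t):=\beta(t)^2u(t)-\nu\beta(t)\psi(t)\psi(t-1).
\]
By \eqref{psirec}, $F(t)$ and $F(t+1)$ are obtained by subtracting the same product
$\beta(t)\beta(t+1)\psi(t-1)\psi(t+1)$ from $\beta(t)^2\psi(t)^2$ and from
$\beta(t+1)^2\psi(t)^2$. Therefore
\begin{equation}\label{energy}
F(t+1)-F(t)=(N-2t)\psi(t)^2 .
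\end{equation}
For $0\le t\le1$, the same expression and \eqref{logconc} show that
\begin{equation}\label{Fpos}
F(t)=\binom Nm\mu(t;N)\,t\,\bigl((n-t)P(t)^2-(N-t)P(t-1)P(t+1)\bigr)\ge0 .
\end{equation}

By \eqref{gen}, $\binom NmP(t)=\sum_{k\le m}\binom nkP_k(t+1;n)$. Using
$\mu(j;N)/(j+1)=2\mu_{j+1}/n$, orthogonality and \eqref{tail}, we obtain
$\sum_{j=0}^N\psi(j)^2/(j+1)\le2V_m/(n\binom Nm)\le2/d$. Hence
\begin{equation}\label{moment}
\sum_{j=0}^n\frac{u(j)}{j+1}\le\frac4d .
\end{equation}
For $j\ge1$ and $t\ge0$ we have $|\sinc(t-j)|\le2t/j\le4t/(j+1)$. Combining this with
\eqref{dropone} for $i=0$ and with \eqref{moment}, we get
\begin{equation}\label{crude}
\Lambda_w(t)\le1+\frac{32\,t}{d\,u(t)} .
\end{equation}

\paragraph{Points near the end of the interval.}
Let $T:=J/9\le n/9$. We claim that
\begin{equation}\label{claim}
\frac t{u(t)}\le\frac C{u(0)\ln J}\qquad\text{for }0\le t\le\min\{2^T,n/2\}.
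\end{equation}
Since $u(0)=2^{-N}\binom Nm\ge2^{-n}\binom nm$, Equations \eqref{crude} and
\eqref{claim} imply that $\Lambda_w(t)\le1+CG_{n,d}$ for these $t$, as required.

The function $\psi$ is log-concave on $(-1,1]$, and
$\psi(1)^2/\psi(0)^2=\nu^2/N\ge J$. Consequently,
\begin{equation}\label{first}
\psi(t)^2\ge u(0)J^t\qquad\text{and}\qquad0\le\psi(t-1)\le\psi(t)
\qquad\text{for }0\le t\le1 .
\end{equation}
This proves \eqref{claim} for $t\le1$, because $tJ^{-t}\le1/\ln J$.

On $[0,T]$ we have $\beta(t)\le\sqrt{nt}\le\nu/3$. Induction in unit steps, starting
from \eqref{first} and using \eqref{psirec}, shows that
$\psi(t)\ge\frac23\sqrt{J/t}\;\psi(t-1)\ge2\psi(t-1)$ for $1\le t\le T$. Hence
\begin{equation}\label{growth}
\psi(t)^2\ge c\,u(0)\,J\,4^t\qquad\text{for }1\le t\le T,
\end{equation}
and \eqref{claim} holds in this range.

For $T\le t\le n/2$, we sum \eqref{energy} along the class $t+\mathbb Z$, starting from
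\eqref{Fpos}. All the terms are nonnegative, and we keep the one at the point of
$(T-2,T-1]$. By \eqref{growth}, $F(t)\ge c\,n\,u(0)J4^T$. On the other hand,
$\nu\le3\sqrt{nt}$, and so $F(t)\le(\beta(t)^2+\nu\beta(t)/2)u(t)\le3nt\,u(t)$. Thus
$t/u(t)\le Ct^2/(u(0)J4^T)$, and the proof of \eqref{claim} is complete.

\paragraph{The remaining points.}
We are left with $2^T\le t\le n/2$, and in this case $J\le9\log_2n$. Write
$\hat s:=\min\{s,n-s\}$. If $\hat s\ge8J$ then $\beta(s)^2\ge n\hat s/2\ge4\nu^2$, and
so
\begin{equation}\label{Fu}
F(s)=\beta(s)^2u(s)(1+\zeta),\qquad\text{with}\qquad
|\zeta|\le\frac\nu{2\beta(s)}\le\sqrt{\frac J{2\hat s}}\le\frac14 .
\end{equation}
By \eqref{energy}, $F(s\pm1)=F(s)(1+O(1/\hat s))$ and
\[
F(s+1)-F(s-1)=(n-2s)u(s)+\psi(s-1)^2-\psi(s)^2 .
\]
It follows that
\[
\ln\frac{F(s+1)}{F(s-1)}=\frac{n-2s}{\beta(s)^2}+O\Bigl(\frac{\sqrt J}{\hat s^{3/2}}\Bigr)
=\ln\frac{\beta(s+1)}{\beta(s-1)}+O\Bigl(\frac{\sqrt J}{\hat s^{3/2}}\Bigr).
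\]
Let $E_\tau$ be the value of $F/\beta$ at a point of the class $\tau+\mathbb Z$ closest
to $n/2$. We go from $s$ to that point by steps of length two and at most one step of
length one. Summing the errors and using \eqref{Fu}, we obtain
\begin{equation}\label{wkb}
u(s)=\frac{E_\tau}{\beta(s)}\exp O\bigl(\sqrt{J/\hat s}\,\bigr)
\qquad\text{for }s\in\tau+\mathbb Z\text{ with }\hat s\ge8J .
\end{equation}

To find $E_\tau$, we compute the sum $\Sigma$ of $u$ over
$(\tau+\mathbb Z)\cap[0,n]$ in two ways. Let $s_1$ be the point of this class in
$[8J,8J+1)$. By \eqref{first}, \eqref{energy}, \eqref{Fpos} and \eqref{Fu},
\begin{equation}\label{ends}
\sum_{0\le s<s_1}u(s)\le3\sum_{0\le s<s_1}\psi(s)^2\le\frac{6F(s_1)}n\le CJ\,u(s_1),
\end{equation}
where $s$ runs over the class. By \eqref{wkb}, this is $O(E_\tau\sqrt{J/n})$. Since $u$
is symmetric, the same holds at the other end of the interval. Using \eqref{wkb} for
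the other points, and $\int_0^nds/\beta(s)=\pi$, we get
\[
\Sigma=E_\tau\bigl(\pi+O(\sqrt{J/n}\,\ln n)\bigr)=E_\tau\bigl(\pi+O(n^{-1/3})\bigr).
\]
On the other hand, \eqref{sincform}, \eqref{sincsum}, \eqref{moment} and the symmetry
of $u$ give $\Sigma=2+O(1/d)$. Therefore $E_\tau=\frac2\pi(1+O(n^{-1/3}))$, uniformly
in $\tau$. If $\hat s\ge2^{T-1}$ then $\hat s\ge8J$ and $J\le9\log_2(2\hat s)$, and
\eqref{wkb} becomes
\begin{equation}\label{arcsine}
u(s)=\frac2{\pi\beta(s)}\exp O(\hat s^{-1/3}).
\end{equation}
In particular, $u(t)\ge c/\sqrt{nt}$.

We now split the sum for $\Lambda_w(t)$ in \eqref{sincform}. By \eqref{wkb} and
\eqref{ends}, $\sum_{j<t/2}u(j)\le C\sqrt{t/n}$. By \eqref{arcsine} for $j\le n/2$,
and because $\sum_ju(j)=2$, we also have $\sum_{j>3t/2}u(j)/j\le C/\sqrt{nt}$. Thus the
indices with $|j-t|>t/2$ contribute $O(1)$ to $\Lambda_w(t)$. For the other indices
$\hat\jmath\ge t/2$, and \eqref{arcsine} gives
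$u(j)/u(t)=1+O(t^{-1/3}+|j-t|/t)$. Their contribution is at most
\[
\bigl(1+O(t^{-1/3})\bigr)\sum_{|j-t|\le t/2}|\sinc(t-j)|+O(1)\le\frac2\pi\ln t+O(1).
\]
Hence $\Lambda_w(t)\le\frac2\pi\ln n+C$ at the remaining points, and Theorem
\ref{thm_least} is proved. \qed

\appendix
\section{What is not proved here}
The logarithmic bounds above are for equally spaced nodes. For other nodes we only have
Theorem \ref{thm_any}, and we do not claim that its powers of $\sigma$ are sharp.
Theorem \ref{thm_least} concerns the formula \eqref{bary}. The logarithmic lower bound
does not extend to interpolants of higher degree, as \cite{TVB} shows. The rates in
$h$ are proved for the weights \eqref{wsmooth}, whereas for the Christoffel weights and
for \eqref{wopt} we only assert \eqref{best}. Finally, we did not track the constants
$C_k$ and we ran no experiments. The value $R=\sqrt n/8$ was chosen to obtain the bound
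$2+\ln n$, and a larger multiple of $\sqrt n$ may be preferable in practice.

\end{document}
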